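# Networks Trained on Separable Data Can Provably Be Extracted from Hard Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a neural network be copied in polynomial time by an attacker who sees only its predicted labels? We study this question for depth-2 ReLU classifiers in general position, under an arbitrary input distribution. Under standard cryptographic assumptions the answer is negative, even for networks arbitrarily close to a KKT point of the max-margin problem. If the training set is linearly separable, however, the answer is positive: once its weights are stored with a few random low-order bits, every such KKT point, of any width, can be extracted in polynomial time.

## 1 Introduction

In a *model extraction* attack, an adversary queries a network and builds a copy of it. When the queries return real-valued outputs, the problem is well understood for depth-2 ReLU networks. Polynomial-time algorithms are known for linearly independent neurons [Milli et al., 2019], for arbitrary networks under the Gaussian distribution [Chen et al., 2021], and for exact recovery in general position [Daniely and Granot, 2023]. A deployed classifier, however, often reveals only the predicted class. This *hard-label* setting goes back to Baum [1991], and much less is proved about it. Intersections of halfspaces, which correspond to networks whose output weights are all positive, can be learned from examples and label queries under any distribution [Kwek and Pitt, 1998]. With output weights of both signs, the decision boundary is not convex and may have exponentially many facets.

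Recent work has approached the problem with tools from cryptanalysis. Chen et al. [2024] gave a hard-label attack that takes exponential time. Carlini et al. [2025] showed how to recover neurons from the places where the decision boundary bends. Their attack runs in polynomial time under assumptions that they expect normally trained networks to satisfy, and its components have since been improved [Chen et al., 2026, Tang et al., 2026, Ito et al., 2026]. Ito et al. [2025] questioned whether it is really polynomial. They observed that it presupposes that bends of every neuron can be found with few queries, and that this fails in trained deep networks. To our knowledge, even for depth 2 there is neither a distribution-free polynomial-time guarantee nor a hardness result, and it is not known whether training makes a network easier to extract.

In this work, we answer these questions for depth-2 binary classifiers in general position. The attacker receives examples from an unknown distribution and may query the label of any point. It must output a classifier that agrees with the network on all but an $\epsilon$ fraction of the distribution. We first prove that this task is cryptographically hard. We then give a polynomial-time algorithm for networks trained by gradient flow on linearly separable data. For instance, the algorithm applies to training sets of at most $d$ linearly independent points in $\mathbb R^d$, with arbitrary labels. The width may exceed the dimension, and the attacker knows nothing about the training set.

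The positive result rests on the *implicit bias* of gradient flow, which converges in direction to a KKT point of the max-margin problem [Lyu and Li, 2020, Ji and Telgarsky, 2020]. Vardi et al. [2022] showed that at such a point, for nearly orthogonal data, there is one direction along which all neurons move the output the same way. Their computation works for any separable data, and it makes the decision boundary the graph of a function. We walk along this graph from one base point to each example, and compress the walks into a small program that repeats them without queries. Neurons that the walks rarely or never meet do not have to be recovered.

Separability cannot be dropped, since our hard networks are also roundings of KKT points, for other training sets. A limitation of the positive result is the general position assumption. We show that it holds with high probability for a network of width $k$ when the last $O(1+k/d)$ bits of each hidden weight are random.

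## 2 Preliminaries

**Notations.** We write $[k]=\{1,\dots,k\}$ and $\sigma(z)=\max\{0,z\}$. Affine functions on $\mathbb R^d$ are viewed as vectors in $\mathbb R^{d+1}$, and $\nabla F$ is the gradient of $F$. Throughout, $d\ge2$.

**Neural networks.** A depth-2 network of width $k$ computes
$$N(x)=\sum_{j\in[k]}v_j\,\sigma(\ell_j(x)),\qquad \ell_j(x)=\langle w_j,x\rangle+b_j .$$
The *label* of $x$ is positive if $N(x)>0$ and negative otherwise. The *decision boundary* $\Gamma$ is the topological boundary of $\{N>0\}$. For an activation pattern $A\subseteq[k]$ we let $L_A=\sum_{j\in A}v_j\ell_j$.

**Extraction.** Let $N$ have rational parameters of at most $B$ bits. Let $\mathcal D$ be any distribution on points outside $\Gamma$ whose coordinates are rationals of at most $B$ bits. The attacker is given $d,k,B,\epsilon,\delta$, independent examples from $\mathcal D$, and an oracle that returns the label of any rational point. An algorithm *extracts* a class of networks if, for every such $N$ in the class and every such $\mathcal D$, with probability at least $1-\delta$ it outputs a classifier $h$ satisfying
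$$\Pr_{x\sim\mathcal D}\,[h(x)\ne \text{label of }x]\le\epsilon .$$
The classifier $h$ must run in polynomial time and may not use the oracle.

**General position.** A network is in *general position* if, for every family of at most three patterns with linearly independent indicator vectors, the corresponding functions $L_A$ are linearly independent.

A *$(\nu,r)$-rounding* of a network truncates each parameter to $\nu$ binary digits after the point, and replaces the last $r$ digits of each coordinate of $(w_j,b_j)$ by independent uniform bits. Each parameter moves by at most $2^{r-\nu}$. The following lemma is proved in Appendix A.

**Lemma 2.1.** *Let $r\ge\frac{3k+\log_2(3/\delta)}{d-1}$. If the truncated output weights are nonzero, then a $(\nu,r)$-rounding is in general position with probability at least $1-\delta$.*

**Gradient flow and implicit bias.** Let $S=\{(x_i,y_i)\}_{i=1}^n\subseteq\mathbb R^d\times\{-1,1\}$ be a training set, and let $\theta$ be the vector of all parameters. The max-margin problem is
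$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad y_iN_\theta(x_i)\ge1\ \text{ for all } i\in[n]. \tag{1}$$
A feasible $\theta$ is a *KKT point* if there are $\lambda_i\ge0$, vanishing whenever $y_iN_\theta(x_i)>1$, and subgradients $\sigma'_{i,j}\in[0,1]$ of $\sigma$ at $\ell_j(x_i)$, such that for all $j$,
$$(w_j,b_j)=v_j\sum_i\lambda_iy_i\sigma'_{i,j}\,(x_i,1),\qquad v_j=\sum_i\lambda_iy_i\,\sigma(\ell_j(x_i)). \tag{2}$$

**Theorem 2.1** (Lyu and Li [2020], Ji and Telgarsky [2020]). *Run gradient flow on $\sum_i\psi(y_iN_\theta(x_i))$, where $\psi$ is the exponential or the logistic loss. If the objective is smaller than $\psi(0)$ at some time, then $\theta(t)/\|\theta(t)\|$ converges to the direction of a KKT point of Problem (1).*

The labels do not change if we delete neurons with $v_j\ell_j=0$, replace $(v_j,\ell_j)$ by $(v_j/\alpha_j,\alpha_j\ell_j)$ with $\alpha_j>0$, or multiply $N$ by a positive constant. A *KKT network for $S$* is obtained from a KKT point by deleting all such neurons and applying any such rescalings.

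## 3 Networks that resist extraction exist

We first show that general position does not suffice for extraction.

**Assumption 3.1.** *No polynomial-time algorithm PAC learns CNF formulas under arbitrary distributions, even with membership queries.*

Angluin and Kharitonov [1995] proved that if one-way functions secure against polynomial-size circuits exist, then membership queries do not help in learning CNF formulas. Learning them without queries is hard under the random $K$-SAT assumption [Daniely and Shalev-Shwartz, 2016], and also if local pseudorandom generators with polynomial stretch exist [Daniely and Vardi, 2021]. Either combination implies Assumption 3.1.

The idea is to break the positive region into small islands, one around each satisfying assignment of a formula. The islands that the attacker can find reveal nothing about the clauses beyond the fact that they are satisfied there.

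**Theorem 3.1.** *Under Assumption 3.1, no polynomial-time algorithm extracts depth-2 networks in general position. For every polynomial $p$, this remains true for the subclass of networks whose parameters are within $2^{-p(d)}$ of those of a KKT network for a training set of size $O(d^2)$.*

We describe the networks before giving the proof. Let $\varphi$ be a CNF formula with $n_1$ variables and $n_2$ clauses. We may assume that each clause is nonempty and contains no variable twice. The input is $x=(a,e,z)\in\mathbb R^{n_1}\times\mathbb R^{n_2}\times\mathbb R^{n_3}$, where $n_3\ge20$, so $d=n_1+n_2+n_3$. Let $c=1/100$, and let $\operatorname{dist}(x)$ be the $\ell_1$ distance from $x$ to $\{0,1\}^d$. Define
$$N_0(x)=-\sigma\Big(\sum_ix_i-c\Big)+\sum_i\Big[-2\sigma(-x_i)+2\sigma(x_i-\tfrac12)-2\sigma(x_i-1)\Big].$$
The $i$-th bracket equals $x_i$ minus the distance from $x_i$ to $\{0,1\}$. Hence
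$$N_0(x)=c-\operatorname{dist}(x)-\sigma\Big(c-\sum_ix_i\Big). \tag{3}$$
For a secret $s\in\{-1,1\}^{n_3}$ let $\operatorname{corr}(z)=\frac1{n_3}\sum_is_i(2z_i-1)$. For a clause $C$, let $t_C(a)$ be the sum of its literals, each written as $a_i$ or $1-a_i$. Set
$$\ell_C(x)=\tfrac12-t_C(a)+\tfrac14e_C-\tfrac34\operatorname{corr}(z),\qquad N_{\varphi,s}=N_0-\sum_C\sigma(\ell_C).$$
The coordinates $e$ and $z$ serve only the following lemma, which is proved in Appendix B.

**Lemma 3.1.** *If $s$ has at least two positive entries, then $N_{\varphi,s}$ is a KKT network for a training set of size $O(d^2)$.*

*Proof of Theorem 3.1.* Draw $s$ uniformly. Let $N'$ be a $(\nu,r)$-rounding of $N_{\varphi,s}$, with $r$ as in Lemma 2.1 and $\eta:=2^{r-\nu}\le\min\{2^{-p(d)},c/(128d^2)\}$. Let $N_0'$ be the part of $N'$ that comes from $N_0$. Each of the $3d+1$ terms of $N_0$ changes by at most $4\eta(1+\|x\|_1)$, and $\|x\|_1\le d+\operatorname{dist}(x)$. Therefore
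$$|N_0'(x)-N_0(x)|\le\tfrac14\big(c+\operatorname{dist}(x)\big).$$
By Eq. (3), $N_0'$ is at most $5c/4$ everywhere, negative when $\operatorname{dist}(x)\ge2c$, and positive at each nonzero vertex of the cube.

Call a vertex $(a,e,z)$ *typical* if $|\operatorname{corr}(z)|\le1/10$. At a typical vertex, $\ell_C\ge0.425$ if $a$ violates $C$, and $\ell_C\le-0.175$ otherwise. Within $\ell_1$ distance $2c$ of the vertex, the rounded $\ell_C$ differs from this value by at most $3c$. Thus a violated clause makes $N'$ negative there, and a satisfied clause contributes nothing. Since clause neurons never increase the output, the rule
$$x\text{ is positive}\iff N_0'(x)>0\text{ and the vertex nearest to }x\text{ has }\varphi(a)=1 \tag{4}$$
is correct unless $x$ is within distance $2c$ of an atypical vertex.

Suppose that an algorithm extracts the subclass in polynomial time $T$. To learn $\varphi$, we draw $N_0'$, map each Boolean example $a$ to $(a,\mathbf 0,\mathbf 1)$, and run the algorithm for $T$ steps. We answer each of its queries by (4), using one membership query to $\varphi$.

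This run is independent of $s$. By Hoeffding's inequality, the examples and the vertices nearest to the queries are all typical, except with probability $2(T+1)e^{-n_3/200}$. Since $T$ is polynomial in $n_3$, a polynomially large $n_3$ makes this at most $\delta$. When they are all typical, the run coincides with a run on $N'$, and the examples lie outside $\Gamma$. Moreover, $|\operatorname{corr}(\mathbf 1)|\le1/10$, so Lemma 3.1 applies. By Lemma 2.1, $N'$ is in general position except with probability $\delta$. Hence, with probability at least $1-3\delta$, the hypothesis $a\mapsto h(a,\mathbf 0,\mathbf 1)$ has error at most $\epsilon$. This contradicts Assumption 3.1. ∎

## 4 On separable data, gradient flow converges to extractable networks

We call a network *aligned* if there is a vector $u$ such that $v_j\langle w_j,u\rangle>0$ for all $j\in[k]$. Our main result is that this property makes extraction tractable.

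**Theorem 4.1.** *There is an algorithm that extracts all aligned depth-2 networks in general position, in time $\operatorname{poly}(d,k,B,1/\epsilon,\log(1/\delta))$. The algorithm is not given $u$.*

We outline the proof in Section 5. Training on separable data produces aligned networks, which gives the following (see Appendix D).

**Corollary 4.1.** *Let $S$ be a training set, and suppose that $y_i\langle u,x_i\rangle\ge\gamma\|(x_i,1)\|$ for all $i$, for some unit vector $u$ and $\gamma>0$. Let $N$ be any KKT network for $S$, and let $\mu=\min_j\min\{|v_j|,\|(w_j,b_j)\|\}$. Let $N'$ be $N$, or any network obtained by moving the parameter vector of each neuron of $N$ by at most $\gamma\mu/2$. Take $r$ as in Lemma 2.1, and*
$$\nu\ge r+\log_2\frac{4\sqrt{d+2}}{\gamma\mu}.$$
*Then, with probability at least $1-\delta$, a $(\nu,r)$-rounding of $N'$ is aligned and in general position, and hence is extracted by the algorithm of Theorem 4.1.*

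**Example 1.** The results cover the following cases.

- If the training inputs are linearly independent, then Corollary 4.1 applies for every choice of labels. This holds almost surely for $n\le d$ points drawn from a density.
- If the labels are given by a halfspace through the origin, with no input on its boundary, then it applies to training sets of any size.
- If $w_1,\dots,w_k$ are linearly independent and all $v_j\ne0$, then the network is aligned and in general position. Here Theorem 4.1 applies without training or rounding.

In the first two cases, one random bit per weight suffices when $3k+\log_2(3/\delta)\le d-1$.

Corollary 4.1 has some further features:

- It holds for every KKT point. Thus it holds for every width and initialization for which Theorem 2.1 applies.
- It covers finite training times. For all large $t$, the rescaled $\theta(t)$ is an admissible $N'$ once the neurons that vanish in the limit are removed.
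- The training set affects the running time only through the number of bits in the weights. The margin $\gamma$ enters logarithmically.
- The distribution $\mathcal D$ need not be related to the training set, and it may concentrate on regions of exponentially small volume.

## 5 Proof sketch of Theorem 4.1

We explain the main steps here. The full proof is in Appendix C.

### 5.1 A simple example

Let $d$ be even, and let $N(x)=\sum_{j\le d}v_j\sigma(x_j)$, where half of the $v_j$ equal $1$ and half equal $-1$. Every pattern $A$ that contains neurons of both signs gives a facet of $\Gamma$, with equation $\sum_{j\in A}v_jx_j=0$. There are exponentially many facets, so the attacker cannot list them.

However, adjacent facets are closely related. When a path on $\Gamma$ passes from one such facet to another across $\{x_j=0\}$, the equation gains or loses the term $v_jx_j$. Knowing one facet and these $d$ terms, we can follow such a path without queries. The network is also nondecreasing along $u=(v_1,\dots,v_d)$, so the label of $x$ is determined by the point of $\Gamma$ on the line $x+\mathbb Ru$.

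### 5.2 Proof overview

In general, the direction $u$ is unknown, some neurons bend the boundary too rarely to be identified, and each facet equation is seen only up to a positive factor. The proof has three parts:

1. We find a direction $u$ and, for each example $x$, a walk on $\Gamma$ from a common base point to the line $x+\mathbb Ru$.
2. We identify the neurons that cause many different bends, and show that only $O(k^2)$ other bends occur.
3. We find the missing factors by linear programming, and obtain a short program that reproduces all the walks.

### 5.3 Walking to the examples

Given a candidate $u$, we follow $\Gamma$ in the plane that contains the base point, the example $x$, and the direction $u$. As in Carlini et al. [2025], we locate the bends by binary search. A plane meets only $O(k^2)$ activation regions, so the walk is short.

The walk can fail in two ways: it can turn back, or it can reach the line $x+\mathbb Ru$ and predict the wrong label. In both cases we find a facet whose equation does not increase along $u$. All facet equations increase along an aligning direction, so this is a valid cut for the ellipsoid method. After polynomially many cuts, all walks succeed.

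### 5.4 Few bends are exceptional

The two facet equations at a bend span a two-dimensional space that contains some $\ell_j$. Intersecting two such spaces can reveal a neuron [Carlini et al., 2025], but it can also produce a false candidate. We keep only the functions that lie in more than $k$ of the observed spaces, a device familiar from covering points by lines [Langerman and Morin, 2005]. These must be true neurons. They account for all but at most $5k^2$ of the observed bends, however many examples we draw, and we store the remaining bends in a table.

### 5.5 Repeating the walks without queries

The hypothesis maintains the equation of its current facet. At a table entry it replaces the equation, and at an identified neuron it adds a multiple of that neuron. Agreement with the observed walks is a linear condition on the unknown coefficients, and the true network satisfies it. We show that every solution retraces the walks exactly. The size of the hypothesis does not depend on the number of examples, so it generalizes.

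## 6 Discussion

For depth-2 networks in general position, real-valued queries always suffice for efficient extraction [Daniely and Granot, 2023]. We showed that hard labels do not, and that they suffice again when the network is trained on linearly separable data. For such networks, hiding the confidence scores slows an attacker down by at most a polynomial factor.

Our algorithm uses high-precision queries anywhere in $\mathbb R^d$, as cryptanalytic attacks do, and we did not optimize its running time. It returns a program that imitates the classifier, and it need not recover all the weights.

Several questions remain. We do not know whether general position can be removed from Theorem 4.1. Without it, neurons can cancel on $\Gamma$ and rescale a facet equation without causing a bend. It is also open whether the hypothesis can be a depth-2 network. Finally, with more classes or more layers the KKT conditions no longer give alignment by the same argument, and it would be interesting to find a substitute.

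## A Proof of Lemma 2.1

Let $R=2^r$, and fix at most three patterns with independent indicator vectors. Bring these vectors to reduced row echelon form. The same row operations turn the functions $L_A$ into functions $G_i$ with the same span. Each $G_i$ equals $v_{j_i}\ell_{j_i}$, where $j_i$ is its pivot, plus a combination of non-pivot neurons.

Condition on the non-pivot neurons. The $G_i$ are then independent, and each is uniform on a product grid of $R^{d+1}$ points. A subspace of dimension at most two projects injectively onto some two coordinates, so it contains at most $R^2$ grid points. Hence each $G_i$ lies in the span of its predecessors with probability at most $R^{1-d}$. There are at most $8^k$ families, so the failure probability is at most $3\cdot8^kR^{1-d}\le\delta$. ∎

## B Proof of Lemma 3.1

A *smooth zero* of $N$ is a point $q$ with $N(q)=0$, all $\ell_j(q)\neq0$, and $\nabla N(q)\ne0$. We call $N$ *rigid* if all $v_j\ell_j\neq0$ and the following holds. Whenever affine functions $\Delta_1,\dots,\Delta_k$ satisfy
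$$\sum_{j:\ \ell_j(q)>0}\Delta_j(q)=0\quad\text{at every smooth zero } q, \tag{5}$$
there is a number $\rho$ such that $\Delta_j=\rho v_j\ell_j$ for all $j$.

**Lemma B.1.** *A rigid network is a KKT network for a training set of at most $2k(d+1)$ points.*

*Proof.* Define $\phi(x),\alpha,\hat\alpha\in\mathbb R^{k(d+1)}$ by their blocks:
$$\phi_j(x)=\mathbb 1[\ell_j(x)>0]\,(x,1),\qquad \alpha_j=v_j(w_j,b_j),\qquad \hat\alpha_j=\alpha_j/\|\alpha_j\|.$$
Then $N(x)=\langle\alpha,\phi(x)\rangle$ and $\langle\alpha,\hat\alpha\rangle>0$. By rigidity, there are smooth zeros $q_i$ such that the vectors $\phi(q_i)$ form a basis of $\alpha^\perp$.

For small $\tau>0$, let $q_i^\pm=q_i\pm\tau\nabla N(q_i)/\|\nabla N(q_i)\|^2$, with label $\pm1$. These points form the training set. They satisfy $N(q_i^\pm)=\pm\tau$, and $\pm\phi(q_i^\pm)\to\pm\phi(q_i)$ as $\tau\to0$.

Project the vectors $\pm\phi(q_i^\pm)$ onto $\alpha^\perp$ along $\hat\alpha$. The convex hull of their limits contains $0$ in its interior relative to $\alpha^\perp$. So, for small $\tau$, the convex hull of the projections contains $0$. The corresponding convex combination of the vectors $\pm\phi(q_i^\pm)$ is a multiple of $\hat\alpha$. The multiple is positive, because the inner product of the combination with $\alpha$ equals $\tau$. Thus $\hat\alpha=\sum_i\lambda_iy_i\phi(x_i)$ over the training set, with all $\lambda_i\ge0$.

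Divide $N$ by $\tau$, and rescale the neurons so that $|v_j|=\|(w_j,b_j)\|$. Every training point now has margin $1$, and $\hat\alpha_j=(w_j,b_j)/v_j$. This gives the first identity in Eq. (2). Taking its inner product with $(w_j,b_j)$ gives the second. ∎

It remains to show that $N_{\varphi,s}$ is rigid. Let the $\Delta_j$ satisfy Eq. (5). Near a smooth zero with pattern $A$, the zero set is a piece of the hyperplane $\{L_A=0\}$. Hence $\sum_{j\in A}\Delta_j$ is a multiple of $L_A$.

Call a nonzero vertex $\omega$ *free* if $\ell_C(\omega)\le-1/8$ for all $C$. Within $\ell_1$ distance $2c$ of a free vertex, the network equals $c-\|x-\omega\|_1$. For each coordinate $i$, exactly one neuron $j(i,\omega)$ switches there: it is $\sigma(-x_i)$ if $\omega_i=0$, and $\sigma(x_i-1)$ otherwise. No other neuron switches.

Each $\xi\in\{-1,1\}^d$ gives smooth zeros on the facet with equation $P_\xi=c-\sum_i\xi_i(x_i-\omega_i)$. On this facet the active $\Delta_j$ sum to $\rho_\xi P_\xi$ for some number $\rho_\xi$. Suppose that $\xi$ and $\xi'$ differ only in coordinate $i$, with $j(i,\omega)$ active for $\xi$. Then
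$$\Delta_{j(i,\omega)}=\rho_\xi P_\xi-\rho_{\xi'}P_{\xi'}\in\operatorname{span}(P_\xi,\ x_i-\omega_i).$$
Changing another coordinate of $\xi$ gives a different span, and the two spans meet in the multiples of $x_i-\omega_i$. So $\Delta_{j(i,\omega)}$ vanishes at $\omega$, which gives $\rho_\xi=\rho_{\xi'}$. Therefore all $\rho_\xi$ equal one number $\rho(\omega)$, and $\Delta_j=\rho(\omega)v_j\ell_j$ for each $j=j(i,\omega)$. Adjacent free vertices share such a neuron, so they have the same $\rho(\omega)$.

Let $z^s$ be the vertex with $\operatorname{corr}(z^s)=1$. It has at least two nonzero entries. Since $n_3\ge20$, the following vertices are free:

- $(a,\mathbf 0,z^s)$ for every $a$;
- the neighbors of these vertices in the $z$ coordinates;
- their neighbors in coordinate $e_C$, whenever $a$ satisfies $C$.

They form a connected subgraph of the cube with an edge in every direction. So they share one value $\rho$, and after subtracting $\rho v_j\ell_j$ from each $\Delta_j$ we may assume that $\rho=0$. Then $\Delta_j=0$ for all neurons $\sigma(-x_i)$ and $\sigma(x_i-1)$. Comparing the active sums at the two ends of an edge in direction $i$ gives $\Delta_j=0$ for the neuron $\sigma(x_i-\frac12)$. The active sum at any one of these vertices then gives $\Delta_j=0$ for the first neuron of $N_0$.

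Finally, fix a clause $C$. Let $\omega=(a,e,z^s)$, where $a$ violates $C$ and $e$ is the indicator vector of $C$. Then $\ell_C(\omega)=0$, and $\ell_{C'}(\omega)\le-1/4$ for the other clauses. Take a ray from $\omega$ whose direction is close to the positive $e_C$ axis and has no zero coordinate, and let $\xi$ be its sign vector. The ray meets a smooth zero at which the network equals $P_\xi-\ell_C$. Hence $\Delta_C$ is a multiple of $P_\xi-\ell_C$, and this holds for two different vectors $\xi$. These two functions are distinct and both equal $c$ at $\omega$, so they are independent. Thus $\Delta_C=0$.

The network is therefore rigid. Its width is at most $4d+1$, so Lemma B.1 completes the proof. ∎

## C Proof of Theorem 4.1

Let $\mathcal F=\{L_A: A\ne\emptyset\}$. This family contains every $v_j\ell_j$, and the signs of its members at a point determine the label. By alignment its members are nonconstant, and by general position any two of them are linearly independent. We write $F_A=L_A/\|\nabla L_A\|_\infty$ for the *normalization* of $L_A$, and note that $F_A$ determines $A$.

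For a point $p$, let $W(p)$ be the span of the members of $\mathcal F$ that vanish at $p$. The *rank* of $p$ is $\dim W(p)$. A *flat of codimension $i$* is a nonempty common zero set of $i$ independent members. For $A\neq\emptyset$ define
$$C_A=\{x:\ \ell_j(x)>0\text{ for }j\in A,\ \ \ell_j(x)<0\text{ for }j\notin A,\ \ L_A(x)>0\},$$
and let $\Phi_A=\overline{C_A}\cap\{L_A=0\}$. The set $\Phi_A$ is closed and convex, and no $\ell_j$ takes both positive and negative values on it.

**Precision.** We call a rational object *short* if its bit size is bounded by a polynomial in $d,k,B$. In particular, the bound does not depend on the number of examples. The members of $\mathcal F$ are short. We use three standard facts about rational arithmetic (see Grötschel et al. [1988]).

- **(P1)** Around a short point $p$ there is a ball, of known radius $2^{-\operatorname{poly}}$, in which the only members of $\mathcal F$ that vanish anywhere are those that vanish at $p$. The phrases "near $p$" and "a small step" refer to this ball. In it the label is constant on each open ray from $p$. Hence it is constant on the whole ball if $p\notin\Gamma$.
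- **(P2)** A short number can be recovered exactly, by continued fractions, from an approximation to within $2^{-\operatorname{poly}}$.
- **(P3)** Let $E$ be an affine space with a short point $q$ and a short basis $e_1,\dots,e_l$. Given a polynomial size bound, for a suitable $\eta=2^{-\operatorname{poly}}$ the point $q+\sum_i\eta^ie_i$ avoids every proper affine subspace of $E$ within that size bound. Indeed, a nonzero polynomial with short coefficients has no root in $(0,2^{-\operatorname{poly}}]$.

Each step of a walk below ends by recovering exactly an object defined by the plane of the walk and by at most two members of $\mathcal F$. So bit sizes do not grow along a walk, and the polynomial bounds are composed only a constant number of times.

**Lemma C.1.** *We have $\Gamma=\bigcup_A\Phi_A$. Moreover, let $p\in\Gamma$.*

*(a) If $p$ has rank 1, then $p\in\Phi_A$ for the unique $A\neq\emptyset$ with $L_A(p)=0$. Near $p$, the label is positive exactly where $L_A>0$, and $\Phi_A$ coincides with $\{L_A=0\}$.*

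*(b) If $p$ has rank 2, let $\Lambda$ be the zero set of $W(p)$. Near $p$, the set $\Gamma$ is the union of two half-hyperplanes bounded by $\Lambda$, each contained in a single $\Phi_A$.*

*Proof.* The union of the sets $C_A$ is dense in the open set $\{N>0\}$, and $N=L_A$ on $\overline{C_A}$. This gives the first claim.

Let $K=\{u:\ v_j\langle w_j,u\rangle>0\text{ for all }j\}$. This is a nonempty open cone, and $N$ is nondecreasing along each of its directions. Since $p$ is negative, so is $p-K$. For $u\in K$ and a positive point $a$ close enough to $p$, we have $p+u\in a+K$. Hence $p+K$ is positive.

(a) All members of $\mathcal F$ have constant signs on each of the two open half-balls. The half-ball $\{L_A>0\}$ meets $C_A$, so it lies in $C_A$. The other one meets $p-K$, so it is negative.

(b) Let $J=\{j:\ell_j(p)=0\}$ and $A^+=\{j:\ell_j(p)>0\}$. Near $p$,
$$N=L_{A^+}+\sum_{j\in J}v_j\sigma(\ell_j), \tag{6}$$
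and $L_{A^+}(p)=N(p)=0$. All affine functions in Eq. (6) therefore lie in $W(p)$. So the right-hand side is a positively homogeneous function on the plane $\mathbb R^d/\Lambda$, with origin $p$. It is nondecreasing along the image $\bar K$ of $K$, which is an open cone.

Take $\bar u\in\bar K$ and a vector $e$ independent of it. On each of the lines $\pm e+\mathbb R\bar u$ the label is monotone, with one end in $-\bar K$ and the other in $\bar K$. So it switches exactly once on each line. The points $\pm\bar u$ are not on the boundary, and hence the boundary consists of two rays. Points near $p$ outside $\Lambda$ have rank at most 1, so part (a) applies along each ray. ∎

Suppose that the two patterns in part (b) are distinct, say $A\ne A'$. We then call $p$ a *bend*, and call the ordered pair $(F_A,F_{A'})$ a *transition*. Its *span* is $\operatorname{span}(F_A,F_{A'})=W(p)$.

**Lemma C.2.** *Let $(F_A,F_{A'})$ be a transition with span $W$, and let $J=\{j:\ell_j\in W\}$.*

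*(a) Either $J=\{j\}$ and $A'=A\triangle\{j\}$, or $|J|=2$ and $A,A'\subseteq J$.*

*(b) The pattern $A'$ is determined by $A$ and $W$.*

*(c) The function $F_{A'}$ does not take both positive and negative values on $\Phi_A$.*

*Proof.* The set $J$ is the one in Eq. (6), and $A\setminus J=A'\setminus J=A^+$. As $A\ne A'$, the set $J$ is nonempty. Any three of the $\ell_j$ are independent, so $|J|\le2$. If $J=\{j,l\}$, then $L_A$ and $L_{A'}$ lie in $\operatorname{span}(L_{\{j\}},L_{\{l\}})$, and general position gives $A,A'\subseteq J$. This proves (a).

The pair $(A,W)$ determines $J$ and $A^+$. It therefore determines the function in Eq. (6) and its two boundary rays. This proves (b).

If $A'=A\triangle\{j\}$, then $L_{A'}=\pm v_j\ell_j$ on $\Phi_A$. Otherwise, by (a), $A'$ is a singleton $\{l\}$ and $L_{A'}=v_l\ell_l$. In both cases (c) follows. ∎

**Lemma C.3.** *Let $a$ be positive and $b$ negative, both short, and suppose that every point of the segment $[a,b]$ has rank at most 1. In polynomial time we can find a point $q\in[a,b]$ and a function $F_A$ such that $q\in\Phi_A$ and $F_A(a)>F_A(b)$.*

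*Proof.* No member of $\mathcal F$ vanishes on the whole segment. Otherwise no other member would vanish anywhere on it, and the label would be constant. Hence the points of $\Gamma$ on the segment have short parameters.

Bisect, keeping a positive endpoint on the side of $a$ and a negative one on the side of $b$. The interval always contains a point of $\Gamma$. After polynomially many steps this point $q$ is unique, and we recover it by (P2). By Lemma C.1(a), its function $F_A$ is positive on the side of $a$.

To find $F_A$, take a small segment centered at $q$ in the direction $a-b$. Shift it by a much smaller amount along each coordinate axis, and bisect each shifted segment. Together with $q$, the resulting points affinely span $\{F_A=0\}$. ∎

**The base point.** The algorithm draws $m$ examples, with $m$ chosen at the end, and queries their labels. If all labels agree, it outputs a constant classifier. Otherwise, let $a$ be a positive example and $b$ a negative one. Using (P3), move $b$ by a small step to a point of rank 0. Then move $a$ by a small step out of the affine hull of $\Lambda\cup\{b\}$, for every flat $\Lambda$ of codimension 2. The labels do not change, by (P1), and Lemma C.3 now applies. It returns a point $q_0\in\Gamma$ of rank 1 and its function $F_0$.

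Let $u$ be a short vector. A *cut* for $u$ is a function $F_A$ with $\langle\nabla F_A,u\rangle\le0$. Suppose that $F_0$ is not a cut. Consider the sets
$$x+\mathbb Ru,\qquad \Lambda+\mathbb Ru,\qquad \operatorname{aff}(Z\cup\{x\})+\mathbb Ru,$$
where $x$ ranges over all points with $B$-bit coordinates, $\Lambda$ over the flats of codimension 2, and $Z$ over the flats of codimension 3. Each is a short proper affine subspace that is invariant under translation by $u$. So none of them contains the hyperplane $\{F_0=0\}$. By (P3), we choose a point $p_0$ on this hyperplane, near $q_0$, that avoids them all.

For an example $x$, define the plane
$$\Pi_x=\{p_0+s(x-p_0)+tu:\ s,t\in\mathbb R\}.$$
We call the lines with constant $s$ *vertical*, with $u$ pointing up. The choice of $p_0$ has two consequences.

- **(G1)** Every point of $\Pi_x$ with $s\ne1$ has rank at most 2. Indeed, if such a point $z$ lay in a flat $Z$, then $p_0=(z-sx-tu)/(1-s)$ would lie in $\operatorname{aff}(Z\cup\{x\})+\mathbb Ru$.
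- **(G2)** Each flat of codimension 2 meets $\Pi_x$ inside one vertical line, because it misses the line $s=0$.

Call $s$ *critical* if its vertical line contains a point of rank at least 2. By (G2), critical values are short. So for a polynomially large $M$, no odd multiple of $2^{-M}$ is critical.

If $F_A$ is not a cut, let $q_A(s)$ be the point of $\Pi_x$ with first coordinate $s$ at which $F_A=0$. A *walk to $x$* consists of patterns $A_0,\dots,A_R$ and numbers $0=s_0<\dots<s_{R+1}=1$ with the following properties:

- $F_{A_0}=F_0$, and no $F_{A_i}$ is a cut.
- $q_{A_i}(s)\in\Phi_{A_i}$ for all $s\in[s_i,s_{i+1}]$.
- For $1\le i\le R$, the point $q_{A_{i-1}}(s_i)=q_{A_i}(s_i)$ is a bend with transition $(F_{A_{i-1}},F_{A_i})$. It is the only common zero of these two functions in $\Pi_x$.
- $x$ is positive if and only if $F_{A_R}(x)>0$.

**Lemma C.4.** *Given $u$ and an example $x$, in polynomial time we can find either a cut for $u$, or the functions and numbers of a walk to $x$ with at most $(k+1)^2$ patterns.*

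*Proof.* Suppose that we have reached a pattern $A$ and a value $s_i<1$, where $F_A$ is not a cut and $q_A(s)\in\Phi_A$ for all $s\ge s_i$ close to $s_i$. This holds initially by Lemma C.1(a).

The set $I=\{s:q_A(s)\in\Phi_A\}$ is a closed interval. For noncritical $s$, the point $q_A(s)$ has rank 1. So $s\in I$ exactly when $q_A(s)$ is negative and a small step up from it is positive, which we can test. By Lemma C.1(a), a finite right endpoint $s'$ of $I$ is critical, and hence short. Bisecting over noncritical values and using (P2), we either find $s'<1$ or learn that $1\in I$.

**Case 1: $s'<1$.** By (G1), the point $p=q_A(s')$ has rank 2. Its flat $\Lambda$ meets $\Pi_x$ only in $p$, since the intersection lies both in a vertical line and in $\{F_A=0\}$. By Lemma C.1(b), near $p$ the set $\Gamma\cap\Pi_x$ consists of two rays. We arrived along one of them. The other has a pattern $A'\ne A$, since otherwise $I$ would extend beyond $s'$.

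The perimeter of a small square around $p$ in $\Pi_x$ consists of points of rank at most 1. It meets $\Gamma$ in exactly two points, and we know one of them. Take two perimeter points at small steps on either side of the known point. Their labels differ. The path between them the long way around has at most five segments, and one of these has endpoints with different labels. Applying Lemma C.3 to this segment gives $F_{A'}$.

If $F_{A'}$ is a cut, we return it. Otherwise the second ray is not vertical, and we claim that $s$ increases along it. If not, a vertical line just before $s'$ would cross both rays. It would pass from negative to positive at each of them, with no point of $\Gamma$ in between, which is impossible. We therefore continue with $A'$ and $s_{i+1}=s'$.

**Case 2: $1\in I$.** Since $q_A(1)\in\Gamma$ and $x\notin\Gamma$, we have $F_A(x)\ne0$. If the sign of $F_A(x)$ matches the label of $x$, the walk is complete.

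Otherwise, take a noncritical $s\in I$ just below 1, such that $x'=p_0+s(x-p_0)$ has the same label and the same sign of $F_A$ as $x$. Let $x''$ be a small step from $q_A(s)$ towards $x'$. The label of $x''$ is the sign of $F_A(x')$, so it differs from the label of $x'$. For either sign, the positive one of these two points lies below the negative one. Applying Lemma C.3 to them returns a cut.

Finally, no pattern repeats, because we leave each interval $I$ at its right endpoint. For each pattern $A$ visited, $C_A$ meets $\Pi_x$. Since $k$ lines divide a plane into at most $(k+1)^2$ regions, the bound on the length follows. ∎

**Lemma C.5.** *In polynomial time we can find short $u$ and $p_0$, together with a walk to every example.*

*Proof.* The polyhedron $Q=\{u:\langle\nabla F_A,u\rangle\ge1\text{ for all }A\neq\emptyset\}$ is defined by short inequalities. By alignment it has nonempty interior. Hence it contains a ball of radius $2^{-\operatorname{poly}}$ within distance $2^{\operatorname{poly}}$ of the origin.

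Run the ellipsoid method on $Q$. For each proposed $u$, check whether $F_0$ is a cut. If it is not, choose $p_0$ and apply Lemma C.4 to all the examples. Any cut gives an inequality of $Q$ that $u$ violates. The proposals are short, and the method can receive only polynomially many violated inequalities [Grötschel et al., 1988]. So some proposal produces no cut. ∎

We fix these walks. The vector $u$ need not belong to $Q$, and we will not use that it does.

Consider the distinct spans of the transitions in the walks. A normalized affine function, taken up to sign, is *heavy* if it lies in more than $k$ of these spans. All heavy functions can be found by intersecting pairs of spans, and we fix a sign for each. An observed transition $(F,F')$ is *routine* if its span contains exactly one heavy function, and this function is proportional to neither $F$ nor $F'$. Let $\mathcal T$ be the set of the other observed transitions.

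**Lemma C.6.** *Every heavy function is proportional to some $\ell_j$. If $(F_A,F_{A'})$ is routine and its heavy function is proportional to $\ell_j$, then $A'=A\triangle\{j\}$. Moreover, $|\mathcal T|\le5k^2$.*

*Proof.* Every span contains some $\ell_j$, by Lemma C.2(a). If $g$ is proportional to no $\ell_j$, then each span containing $g$ equals $\operatorname{span}(g,\ell_j)$ for some $j$. There are at most $k$ of these, so $g$ is not heavy.

Consider a routine transition, with $J$ as in Lemma C.2. If $J=\{j\}$, the second claim is Lemma C.2(a). If $J=\{j,l\}$, then neither pattern equals $\{j\}$, so the patterns are $\{l\}$ and $\{j,l\}$.

We now bound $|\mathcal T|$. Each two-element set $J$ supports at most six transitions, which gives at most $3k^2$ in total. A transition with $J=\{j\}$ has patterns $P$ and $P\cup\{j\}$, where $P\ne\emptyset$ and $j\notin P$. It is routine if $\ell_j$ is proportional to a heavy function. For two distinct such sets $P$ and $P'$, the indicator vectors of $P$, $P'$ and $\{j\}$ are independent, so the two spans differ. A neuron that is not heavy therefore accounts for at most $k$ sets $P$, and hence for at most $2k$ transitions. Summing over $j$ adds at most $2k^2$. ∎

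**The hypothesis.** The classifier $h$ stores $u$, $p_0$, $F_0$, the heavy functions and the table $\mathcal T$. It also stores a number $\beta_0$, a number $\beta_\tau$ for each $\tau\in\mathcal T$, and a number $\alpha_g$ for each heavy $g$. On input $x$ it sets $s=0$ and $G=\beta_0F_0$, and repeats the following at most $(k+1)^2$ times.

1. Let $F$ be the normalization of $G$, and parameterize the line $\{F=0\}\cap\Pi_x$ by its first coordinate. The *watched* functions are the heavy functions and all $F'$ with $(F,F')\in\mathcal T$, excluding those that are constant on the line.
2. If no watched function vanishes on the line at a parameter in $(s,1)$, output the positive label if $G(x)>0$ and the negative label otherwise. If one does, advance $s$ to the first such parameter.
3. If a watched $F'$ with $\tau=(F,F')\in\mathcal T$ vanishes there, set $G\leftarrow\beta_\tau F'$.
4. Otherwise a watched heavy function $g$ vanishes there. Set $G\leftarrow G+\chi\alpha_gg$, where $\chi=1$ if $g$ increases along the line and $\chi=-1$ if it decreases.

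Ties are broken in a fixed order. If a step is undefined or the iterations run out, $h$ outputs the negative label. Thus $h$ runs in polynomial time and makes no queries.

To choose the numbers, we treat them as unknowns and go through each recorded walk, starting from $G=\beta_0F_0$. We apply the update of step 3 at each transition in $\mathcal T$, and the update of step 4 at each routine transition. Then $G$ is always linear in the unknowns. We require $\beta_0\ge1$, and after each transition $(F,F')$ we require
$$G=\rho F'\quad\text{for some }\rho\ge1. \tag{7}$$
Here $\rho$ can be read from one nonzero coefficient of $F'$. So this is a linear system in at most $1+k+5k^2$ unknowns, and each of its constraints is short.

**Lemma C.7.** *The system is feasible.*

*Proof.* We choose the unknowns so that $G=\kappa L_A$ whenever a walk is in pattern $A$. For large $\kappa$, all constraints then hold. Set $\beta_0=\kappa\|\nabla L_{A_0}\|_\infty$. For $\tau=(F_A,F_{A'})$ set $\beta_\tau=\kappa\|\nabla L_{A'}\|_\infty$. For a heavy $g$ with $\ell_j=\zeta g$, set $\alpha_g=\kappa v_j|\zeta|$.

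Only routine transitions need checking. At such a transition, $A'=A\triangle\{j\}$ by Lemma C.6. The functions $\ell_j$ and $F_A$ form a basis of its span, so $\ell_j$ vanishes on the incoming line only at the bend. On $\Phi_A$ we have $\ell_j\ge0$ if $j\in A$, and $\ell_j\le0$ otherwise. Hence $j$ is added exactly when $\ell_j$ increases along the line, that is, when $\chi\zeta>0$. Therefore
$$L_{A'}-L_A=\chi\operatorname{sign}(\zeta)\,v_j\ell_j=\chi\,v_j|\zeta|\,g,$$
as required. ∎

**Lemma C.8.** *For every solution of the system, $h$ labels all the examples correctly.*

*Proof.* Fix an example and its walk. We show by induction that after $i$ iterations, $s=s_i$ and $G$ is the expression that the system assigns to this point of the walk. In particular, $G$ is then a positive multiple of $F_{A_i}$. This holds for $i=0$.

Suppose that it holds for $i$, and write $A=A_i$. By Lemmas C.6 and C.2(c), no watched function takes both signs on $\Phi_A$. Each watched function is affine and nonconstant on the line, so it has no zero in $(s_i,s_{i+1})$. If $i=R$, then $h$ outputs the sign of $F_{A_R}(x)$, which is the correct label.

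Otherwise, let $p$ be the next bend, and let $A'=A_{i+1}$. Suppose that $(F_A,F_{A''})\in\mathcal T$ and $F_{A''}(p)=0$. Then this transition has span $W(p)$, so $A''=A'$ by Lemma C.2(b). Conversely, $F_{A'}$ vanishes at $p$ and is nonconstant on the line. Hence step 3 applies at $p$ exactly when $(F_A,F_{A'})\in\mathcal T$, and it then uses this entry.

If the transition is routine, its heavy function is nonconstant on the line and vanishes at $p$. By Lemma C.6, every heavy function that vanishes at $p$ lies in $W(p)$, so there is no other. Hence step 4 uses this function. In both cases $h$ makes the same update as the system, and the induction continues by Eq. (7). ∎

We now finish the proof. A feasible linear system with polynomially many unknowns and short constraints has a short solution, whatever the number of constraints, and such a solution can be found in polynomial time [Grötschel et al., 1988]. So $h$ is described by at most $H=\operatorname{poly}(d,k,B)$ bits, where $H$ does not depend on $m$. By Lemma C.8, it is consistent with all $m$ examples.

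There are fewer than $2^{H+1}$ such descriptions. The probability that one of them has error greater than $\epsilon$ and is consistent with the examples is at most $2^{H+1}(1-\epsilon)^m$ [Blumer et al., 1987]. This is at most $\delta$ for
$$m=\left\lceil\frac{(H+1)\ln2+\ln(1/\delta)}{\epsilon}\right\rceil .$$
All steps take time polynomial in $d$, $k$, $B$ and $m$, and the theorem follows. ∎

## D Proof of Corollary 4.1

The following computation is that of Vardi et al. [2022, Lemma C.4], with an arbitrary separator $u$ in place of $\sum_iy_ix_i$. By Eq. (2) and the triangle inequality, every neuron of a KKT point with $v_j\neq0$ satisfies
$$\operatorname{sign}(v_j)\langle w_j,u\rangle=|v_j|\sum_i\lambda_i\sigma'_{i,j}\,y_i\langle u,x_i\rangle\ \ge\ \gamma|v_j|\sum_i\lambda_i\sigma'_{i,j}\|(x_i,1)\|\ \ge\ \gamma\|(w_j,b_j)\| .$$
The resulting inequality is preserved by rescaling. So $\operatorname{sign}(v_j)\langle w_j,u\rangle\ge\gamma\mu$ for all neurons of $N$.

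Rounding moves the parameter vector of each neuron by at most $\sqrt{d+2}\cdot2^{r-\nu}\le\gamma\mu/4$. Each rounded neuron of $N'$ is therefore within $3\gamma\mu/4$ of the corresponding neuron of $N$. Since $\gamma\le1$ and $|v_j|\ge\mu$, its output weight is nonzero and keeps its sign. It also satisfies $\operatorname{sign}(v_j)\langle w_j,u\rangle\ge\gamma\mu/4>0$. Hence the rounded network is aligned, and by Lemma 2.1 it is in general position with probability at least $1-\delta$. ∎
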